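\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator*{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\g}{\textnormal{\textsc{a}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\remp}{\widehat{\mathcal{R}}_{\cS}}
\newcommand{\La}{L_{\g}}
\newcommand{\Lemp}{\hat{L}_{\cS_{\g}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the PAC-Bayesian Bounds on\\ Constrained $f$-Entropic Risk Measures}
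\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained $f$-entropic risk measures, such as the Conditional Value at Risk, score a model by the worst admissible re-weighting of its risks on $n$ subgroups.
\citet{atbir} bound their generalization gap with one PAC-Bayesian theorem per subgroup and a union bound, in two separate arguments for the classical and disintegrated settings.
We handle both settings with a single use of $\ln x\le x-1$, followed by Markov's inequality.
This also removes the $\ln n$ term from the bounds.
Their classical bound is false as printed, because it compares two differently randomized risks: we give a counterexample, and we prove the bound for each of the three other pairings of these risks.
The same tools, with McDiarmid's inequality, yield their bounds for one example per subgroup without Occam's hammer.
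\end{abstract}

\section{INTRODUCTION}

In supervised learning, examples $(\mathbf{x},y)\in\cX\times\cY$ come from an unknown distribution $D$, and a hypothesis $h:\cX\to\cY$ from a family $\cH$ is evaluated with a loss $\ell:\cY\times\cY\to[0,1]$.
The learner only sees a sample $\cS$ of $m$ examples, so it needs a guarantee that the loss measured on $\cS$ reflects the loss under $D$.
PAC-Bayesian theory \citep{shawetaylor,mcallester98} gives such guarantees for hypotheses drawn from a learned distribution.

A small average loss, however, can hide a large loss on a rare part of the population.
Let $\cA$ be a partition of $\cX\times\cY$ into $n$ subgroups.
For $\g\in\cA$, let $D_{|\g}$ be the distribution $D$ conditioned on $\g$, and let $\cS_\g$ consist of the $m_\g$ examples of $\cS$ that fall in $\g$.
The true and empirical subgroup risks are
\[
\La(h):=\EE_{(\mathbf{x},y)\sim D_{|\g}}\ell(y,h(\mathbf{x}))
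\qquad\text{and}\qquad
\Lemp(h):=\frac1{m_\g}\sum_{(\mathbf{x},y)\in\cS_\g}\ell(y,h(\mathbf{x})).
\]
Given a set $E$ of distributions on $\cA$, they are aggregated with the least favorable weights:
\begin{equation}\label{eq:risk}
\risk(h):=\sup_{\rho\in E}\ \EE_{\g\sim\rho}\La(h)
\qquad\text{and}\qquad
\remp(h):=\sup_{\rho\in E}\ \EE_{\g\sim\rho}\Lemp(h).
\end{equation}
The main theorem of \citet[Theorem~2]{atbir} bounds the gap between these quantities for \emph{constrained $f$-entropic risk measures}.
Its proof first controls all $n$ subgroups simultaneously, and then averages the $n$ bounds.

In this paper, we give a simpler proof by averaging first.
We apply Markov's inequality to one weighted average of exponentiated subgroup deviations.
A single pointwise inequality, Equation~\eqref{eq:key} below, then gives the disintegrated bound when evaluated at the drawn hypothesis, and the classical bound when integrated against the posterior.
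We obtain
\textit{(i)}~the disintegrated part of the main theorem in full generality, without its $\ln n$ term;
\textit{(ii)}~the classical part, also without $\ln n$, after a correction of its left-hand side that we show to be necessary; and
\textit{(iii)}~both parts of the companion theorem for one example per subgroup \citep[Theorem~3]{atbir}, with a smaller constant in the classical part.

\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes the setting and reviews earlier work.
Section~\ref{sec:lemmas} proves the two lemmas we need.
Section~\ref{sec:bounds} contains the bounds with their complete proofs, and the counterexample.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Additional Notations}

We write $\cM(\cdot)$ for the set of probability measures on a space, and $\ln^+x:=\max(\ln x,0)$.\footnote{This is the meaning of $\ln^+$ in the proofs of \citet[Appendix~F]{atbir}. Their main text swaps $\ln$ and $\max$.}
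All functions are assumed to be jointly measurable in their arguments, and $0\cdot\infty=0$.
The sample is drawn as $\cS\sim D^m$ and, following \citet{atbir}, no $\cS_\g$ is empty.
One can formalize this by conditioning on that event, by conditioning on the sizes $m_\g$, or by giving empty subgroups a conventional empirical risk in $[0,1]$.
Theorem~\ref{thm:main} covers all three readings, since its proof is valid for any law of $\cS$.

\subsection{PAC-Bayes in a Nutshell}

A \emph{prior} $P\in\cM(\cH)$ is fixed before $\cS$ is drawn.
For a \emph{posterior} $Q\ll P$, we write $q:=\frac{dQ}{dP}$, which is positive $Q$-almost surely, and $\KL(Q\|P):=\EE_{h\sim Q}\ln q(h)$.
If $Q\not\ll P$, then $\KL(Q\|P):=+\infty$.
The only change of measure we use is that, for every function $F\ge0$,
\begin{equation}\label{eq:change}
\EE_{h\sim Q}\frac{F(h)}{q(h)}=\EE_{h\sim P}F(h)\,\one[q(h)>0]\le\EE_{h\sim P}F(h).
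\end{equation}
A \textbf{classical} bound concerns averages over $h\sim Q$.
A \textbf{disintegrated} bound concerns one draw $h\sim Q_\cS$, where $Q_\cS=\Phi(\cS,P)\ll P$ is the output of an algorithm $\Phi$; we denote its density by $q_\cS$.

\subsection{Constrained \texorpdfstring{$f$}{f}-Entropic Risk Measures in a Nutshell}

Fix a reference distribution $\pi\in\cM(\cA)$, a convex function $f$ with $f(1)=0$, and $\beta\ge0$.
The $f$-entropic risk measures of \citet{ahmadi} correspond to the set $E$ of all $\rho\ll\pi$ with $\EE_{\g\sim\pi}f\big(\frac{d\rho}{d\pi}(\g)\big)\le\beta$.
The constrained measures of \citet{atbir} further require $\frac{d\rho}{d\pi}\le\frac1\alpha$.
This requirement alone defines the Conditional Value at Risk \citep[CVaR,][]{rockafellar}.
These constrained sets contain $\pi$, so they satisfy the following assumption, which is all we use.

\begin{assumption}\label{ass:cap}
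We have $\alpha\in(0,1]$ and $\pi\in\cM(\cA)$, the set $E\subseteq\cM(\cA)$ is non-empty, and $\rho(\g)\le\pi(\g)/\alpha$ for all $\rho\in E$ and $\g\in\cA$.
\end{assumption}

The average over $h\sim Q$ can be taken outside the supremum in Equation~\eqref{eq:risk}, which gives $\EE_{h\sim Q}\risk(h)$ and $\EE_{h\sim Q}\remp(h)$, or inside, which gives
\[
\risk(Q):=\sup_{\rho\in E}\ \EE_{\g\sim\rho}\ \EE_{h\sim Q}\La(h)
\qquad\text{and}\qquad
\remp(Q):=\sup_{\rho\in E}\ \EE_{\g\sim\rho}\ \EE_{h\sim Q}\Lemp(h).
\]
Each inside version is at most the corresponding outside version.

\subsection{Related Work}

\citet{mhammedi} studied PAC-Bayesian bounds for the CVaR with one example per subgroup.
More recently, \citet{futami} bounded the expected generalization gap of the CVaR and related objectives by a conditional mutual information.

To state the result we revisit, call \emph{deviation} a jointly convex function $\varphi:[0,1]^2\to[0,+\infty]$ that is non-increasing in its first argument.
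Given parameters $\lambda_\g>0$, define
\begin{equation}\label{eq:B}
M_\g:=\EE_{\cS\sim D^m}\ \EE_{h\sim P}e^{\lambda_\g\varphi(\Lemp(h),\La(h))}
\qquad\text{and}\qquad
B_\delta(t):=\EE_{\g\sim\pi}\frac1{\alpha\lambda_\g}\left[t+\ln\frac{M_\g}{\delta}\right].
\end{equation}

\begin{theorem}[{as stated by \citealp[Theorem~2]{atbir}}]\label{thm:source}
Consider a constrained $f$-entropic risk measure, a deviation $\varphi$, and $\delta\in(0,1]$.
With probability at least $1-\delta$ over $\cS\sim D^m$, every $Q\in\cM(\cH)$ satisfies
\begin{equation}\label{eq:source-cl}
\varphi\Big(\remp(Q),\EE_{h\sim Q}\risk(h)\Big)\le B_{\delta/n}\big(\KL(Q\|P)\big).
\end{equation}
Given an algorithm $\Phi$, with probability at least $1-\delta$ over $\cS\sim D^m$ and $h\sim Q_\cS$,
\begin{equation}\label{eq:source-dis}
\varphi\big(\remp(h),\risk(h)\big)\le B_{\delta/n}\big(\ln^+q_\cS(h)\big).
\end{equation}
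\end{theorem}

Equation~\eqref{eq:source-cl} is the statement that needs a correction (Proposition~\ref{prop:counter}).
The original argument is the only one we know of.
It treats each subgroup with the Donsker--Varadhan formula, as in \citet{germain}, for Equation~\eqref{eq:source-cl}, and with the method of \citet{rivasplata} for Equation~\eqref{eq:source-dis}.
Each case then goes through a union bound, a convexity step, and a limit.
We keep the convexity step (Lemma~\ref{lem:convex}).

Our other ingredients also have precedents.
Averaging non-negative variables of mean one is the merging rule for e-values of \citet{vovk}.
Closest to our argument, \citet[Proposition~7 and Remark~10]{grunwald} combine exponential moments by H\"older's inequality, with weights of the same form as ours, and point out that this saves the $\ln n$ of a union bound.
Using $\ln x\le x-1$ in place of the Donsker--Varadhan formula amounts to the variational bound on the KL divergence of \citet{nguyen}.
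Dividing by the posterior density before applying Markov's inequality is the usual route to disintegrated bounds \citep{catoni,rivasplata,hellstrom}.
Finally, Section~\ref{sec:small} integrates a tail bound into an exponential moment, as in \citet{mcallester03}, and uses a truncated form of the power calibrator that turns p-values into e-values \citep[see][]{vovk}.

\section{TWO ELEMENTARY LEMMAS}\label{sec:lemmas}

The first lemma is deterministic.
It is the convexity step of \citet[Appendix~C]{atbir}, stated for arbitrary vectors and proved with an exact maximizer, so that no limit is needed.

\begin{lemma}\label{lem:convex}
Under Assumption~\ref{ass:cap}, for any deviation $\varphi$ and any $u,v\in[0,1]^{\cA}$,
\[
\varphi\Big(\sup_{\rho\in E}\EE_{\g\sim\rho}u_\g,\ \sup_{\rho\in E}\EE_{\g\sim\rho}v_\g\Big)\le\frac1\alpha\EE_{\g\sim\pi}\varphi(u_\g,v_\g).
\]
\end{lemma}
\begin{proof}
Replacing $E$ by its closure changes neither supremum and preserves Assumption~\ref{ass:cap}.
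By compactness, some $\rho^*\in E$ then attains the second supremum.
As $\varphi$ is non-increasing in its first argument, convex, and non-negative, the left-hand side is at most
\[
\varphi\Big(\EE_{\g\sim\rho^*}u_\g,\EE_{\g\sim\rho^*}v_\g\Big)\le\EE_{\g\sim\rho^*}\varphi(u_\g,v_\g)\le\frac1\alpha\EE_{\g\sim\pi}\varphi(u_\g,v_\g).\qedhere
\]
\end{proof}

The second lemma is Markov's inequality, in the two forms we need.

\begin{lemma}\label{lem:markov}
Let $W(\cS,h)\ge0$ satisfy $\EE_{\cS\sim D^m}\EE_{h\sim P}W\le\delta$. Then
\begin{enumerate}
\item[(i)] $\EE_{h\sim P}W\le1$, with probability at least $1-\delta$ over $\cS\sim D^m$;
\item[(ii)] $W\le q_\cS(h)$, with probability at least $1-\delta$ over $\cS\sim D^m$ and $h\sim Q_\cS$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under the respective laws, the non-negative variables $\EE_{h\sim P}W$ and $W/q_\cS(h)$ have mean at most $\delta$, the latter by Equation~\eqref{eq:change}.
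Hence each exceeds $1$ with probability at most $\delta$.
\end{proof}

\section{PAC-BAYESIAN BOUNDS WITHOUT UNION BOUNDS}\label{sec:bounds}

We treat the two regimes of \citet{atbir} in turn: a fixed partition in Section~\ref{sec:large}, and one example per subgroup in Section~\ref{sec:small}.

\subsection{When \texorpdfstring{$|\cA|\le m$}{|A| <= m}}\label{sec:large}

Our main result has $B_\delta$ where Theorem~\ref{thm:source} has $B_{\delta/n}$.

\begin{theorem}\label{thm:main}
For any $D$, any finite partition $\cA$, any loss with values in $[0,1]$, any prior $P$, any $E$ satisfying Assumption~\ref{ass:cap}, any deviation $\varphi$, any positive $(\lambda_\g)_{\g\in\cA}$, and any $\delta\in(0,1]$, the following holds.

\smallskip\noindent\textbf{Classical PAC-Bayes.}
With probability at least $1-\delta$ over $\cS\sim D^m$, every $Q\in\cM(\cH)$ satisfies both
\begin{align}
\varphi\Big(\EE_{h\sim Q}\remp(h),\EE_{h\sim Q}\risk(h)\Big)&\le B_\delta\big(\KL(Q\|P)\big),\label{eq:main-out}\\
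\varphi\big(\remp(Q),\risk(Q)\big)&\le B_\delta\big(\KL(Q\|P)\big).\label{eq:main-in}
\end{align}
\textbf{Disintegrated PAC-Bayes.}
Given an algorithm $\Phi$, with probability at least $1-\delta$ over $\cS\sim D^m$ and $h\sim Q_\cS$,
\begin{equation}\label{eq:main-dis}
\varphi\big(\remp(h),\risk(h)\big)\le B_\delta\big(\ln q_\cS(h)\big).
\end{equation}
\end{theorem}

\begin{proof}
Sums run over the subgroups with $\pi(\g)>0$.
We may assume that their $M_\g$ are finite, as otherwise $B_\delta=+\infty$.
Write $\varphi_\g:=\varphi(\Lemp(h),\La(h))$, $c_\g:=\frac{\pi(\g)}{\alpha\lambda_\g}$ and $c:=\sum_\g c_\g$, and set
\[
\Gamma:=\frac1\alpha\EE_{\g\sim\pi}\varphi_\g
\qquad\text{and}\qquad
W:=\delta\sum_\g\frac{c_\g}{c}\,\frac{e^{\lambda_\g\varphi_\g}}{M_\g}.
\]
By the definition of $M_\g$, we have $\EE_{\cS\sim D^m}\EE_{h\sim P}W=\delta$, so Lemma~\ref{lem:markov} applies.
For every $z>0$, the inequality $\ln x\le x-1$ gives
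\begin{equation}\label{eq:key}
\boxed{\ \Gamma-B_\delta(\ln z)\;=\;\sum_\g c_\g\ln\frac{\delta\,e^{\lambda_\g\varphi_\g}}{M_\g\,z}\;\le\;c\left(\frac Wz-1\right).\ }
\end{equation}

\emph{Disintegrated bound.}
Take $z=q_\cS(h)$.
On the event of Lemma~\ref{lem:markov}(ii), the right-hand side of Equation~\eqref{eq:key} is at most $0$.
Since $\varphi(\remp(h),\risk(h))\le\Gamma$ by Lemma~\ref{lem:convex}, Equation~\eqref{eq:main-dis} follows.

\emph{Classical bounds.}
On the event of Lemma~\ref{lem:markov}(i), consider any $Q$ with $\KL(Q\|P)<\infty$, the other case being trivial.
Take $z=q(h)$ and average over $h\sim Q$.
By Equation~\eqref{eq:change}, the right-hand side averages to at most $0$.
As $B_\delta$ is affine, we get $\EE_{h\sim Q}\Gamma\le B_\delta(\KL(Q\|P))$.
Jensen's inequality\footnote{In finite dimension, it requires no continuity of $\varphi$ \citep[Theorem~10.2.6]{dudley}.} and Lemma~\ref{lem:convex}, used in either order, conclude the proof:
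\begin{gather*}
\varphi\Big(\EE_{h\sim Q}\remp(h),\EE_{h\sim Q}\risk(h)\Big)\le\EE_{h\sim Q}\varphi\big(\remp(h),\risk(h)\big)\le\EE_{h\sim Q}\Gamma,\\
\varphi\big(\remp(Q),\risk(Q)\big)\le\frac1\alpha\EE_{\g\sim\pi}\varphi\Big(\EE_{h\sim Q}\Lemp(h),\EE_{h\sim Q}\La(h)\Big)\le\EE_{h\sim Q}\Gamma.\qedhere
\end{gather*}
\end{proof}

\noindent\textbf{Comparison with Theorem~\ref{thm:source}.}
Equation~\eqref{eq:key} takes the place of the two families of per-subgroup PAC-Bayesian bounds, the Donsker--Varadhan formula, and the two union bounds.
It also makes H\"older's inequality unnecessary, since the same linearization merges the subgroups and produces the KL term.

As $\ln\le\ln^+$ and $B_\delta=B_{\delta/n}-c\ln n$, Equation~\eqref{eq:main-dis} implies Equation~\eqref{eq:source-dis}.
In the classical setting, there are four ways to pair a randomized empirical risk with a randomized true risk.
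Equations~\eqref{eq:main-out} and~\eqref{eq:main-in} cover two of them.
The third, $\varphi(\EE_{h\sim Q}\remp(h),\risk(Q))$, is at most the left-hand side of Equation~\eqref{eq:main-in} by monotonicity.
The fourth is the one in Equation~\eqref{eq:source-cl}.
It follows from Equation~\eqref{eq:main-in} when the same $\rho$ is worst for $Q$-almost every $h$, because then $\risk(Q)=\EE_{h\sim Q}\risk(h)$.
In general, it fails.

\begin{proposition}\label{prop:counter}
There is a task with two subgroups and two hypotheses for which Equation~\eqref{eq:source-cl}, with the CVaR and $\delta=\frac12$, fails on every sample that meets both subgroups.
\end{proposition}
\begin{proof}
Let the label be uniform on $\{0,1\}$, let the subgroups be the two classes, and let $\ell$ be the zero-one loss.
Let $\cH$ consist of the two constant classifiers, and let $\pi$ and $Q=P$ be uniform.
Take $\alpha=\frac12$, so that $E=\cM(\cA)$, and take $\varphi(a,b)=\max(b-a,0)$ and $\lambda_\g=10$.

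Each hypothesis has true and empirical risk $0$ on one class and $1$ on the other.
Thus $M_\g=1$, $\remp(Q)=\frac12$ and $\EE_{h\sim Q}\risk(h)=1$.
Equation~\eqref{eq:source-cl} reads $\frac12\le\frac15\ln4$, which is false.\footnote{If empty subgroups are allowed, with any convention, then $M_\g\le1+2^{-m}e^{10}\le2$ for $m\ge15$. The right-hand side is at most $\frac15\ln8<\frac12$, so the bound fails with probability at least $1-2^{1-m}>\delta$.}
\end{proof}

The gap in \citet[Appendix~C.1]{atbir} is that a single $\rho^*$ is taken to be nearly optimal for all hypotheses at once.
Without that step, their argument leads to the pairing of Equation~\eqref{eq:main-in}.
Their disintegrated bounds, on which their algorithm relies, are not affected.

For a concrete instance, let $\kl(a\|b):=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$, and let $\kl^+(a\|b)$ equal $\kl(a\|b)$ if $a\le b$ and $0$ otherwise.
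We recover Corollary~1 of \citet{atbir} without the factor $n$ in the logarithm.

\begin{corollary}\label{cor:kl}
In the setting of Theorem~\ref{thm:main}, and conditionally on any subgroup sizes $m_\g\ge1$, with probability at least $1-\delta$ over $\cS$ and $h\sim Q_\cS$,
\[
\kl^+\big(\remp(h)\,\big\|\,\risk(h)\big)\le\varepsilon
\quad\text{and}\quad
\risk(h)\le\remp(h)+\sqrt{\frac\varepsilon2},
\quad\text{where}\quad
\varepsilon:=\EE_{\g\sim\pi}\frac{\ln q_\cS(h)+\ln\frac{2\sqrt{m_\g}}{\delta}}{\alpha\,m_\g}.
\]
The classical analogues hold for the pairings of Equations~\eqref{eq:main-out} and~\eqref{eq:main-in}, with $\KL(Q\|P)$ in place of $\ln q_\cS(h)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:kl}.
\end{proof}

\subsection{When \texorpdfstring{$|\cA|=m$}{|A| = m}}\label{sec:small}

Now $\cA=\{1,\dots,m\}$ indexes the examples of an i.i.d.\ sample, $\pi$ is uniform, and $\Lemp(h)=\ell(y_\g,h(\mathbf{x}_\g))$.
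The gap considered by \citet{atbir} in this regime is
\[
G_\cS(h):=\remp(h)-\EE_{\cS'\sim D^m}\widehat{\risk}_{\cS'}(h).
\]
Like them, we start from the inequality of \citet{mcdiarmid}: if a function $F$ of $m$ independent variables changes by at most $b$ when any one variable is changed, then $\PP[\,|F-\EE F|>\epsilon\,]\le2e^{-2\epsilon^2/(mb^2)}$ for all $\epsilon\ge0$.

\begin{theorem}\label{thm:one}
In this regime, for any $D$, any loss with values in $[0,1]$, any prior $P$, any $E$ satisfying Assumption~\ref{ass:cap}, any $\lambda>0$, and any $\delta\in(0,1]$, the following holds.

\smallskip\noindent\textbf{Classical PAC-Bayes.}
With probability at least $1-\delta$ over $\cS\sim D^m$, every $Q\in\cM(\cH)$ satisfies
\begin{equation}\label{eq:one-cl}
\Big|\EE_{h\sim Q}G_\cS(h)\Big|\le\frac1\alpha\sqrt{\frac1{2m}\left(\Big[1+\frac1\lambda\Big]\KL(Q\|P)+\ln\frac{2(\lambda+1)}\delta+1\right)}.
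\end{equation}
\textbf{Disintegrated PAC-Bayes.}
Given an algorithm $\Phi$, with probability at least $1-\delta$ over $\cS\sim D^m$ and $h\sim Q_\cS$,
\begin{equation}\label{eq:one-dis}
|G_\cS(h)|\le\frac1\alpha\sqrt{\frac1{2m}\left(\Big[1+\frac1\lambda\Big]\ln^+q_\cS(h)+\ln\frac{2(\lambda+1)}\delta\right)}.
\end{equation}
\end{theorem}

\begin{proof}
Set $s:=\frac\lambda{\lambda+1}$, so that $\frac1s=1+\frac1\lambda$, and
\[
U:=\max\left(2m\alpha^2G_\cS(h)^2-\ln\frac{2(\lambda+1)}\delta,\ 0\right).
\]
Changing the $j$-th example moves each $\EE_{\g\sim\rho}\Lemp(h)$ by at most $\rho(j)\le\frac1{\alpha m}$, so it moves their supremum by at most $\frac1{\alpha m}$.
By McDiarmid's inequality, $\PP[U>u]\le(1-s)\,\delta\,e^{-u}$ for all $u\ge0$.
This holds for each fixed $h$, hence also for $(\cS,h)\sim D^m\otimes P$.
Under that law,
\begin{equation}\label{eq:tail}
\EE\big[e^{sU}-1\big]=\int_0^\infty s\,e^{su}\,\PP[U>u]\,du\le s\delta.
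\end{equation}

\emph{Disintegrated bound.}
The variable $W:=e^{sU}\one[U>0]=(e^{sU}-1)+\one[U>0]$ has mean at most $s\delta+(1-s)\delta=\delta$.
On the event of Lemma~\ref{lem:markov}(ii), either $U=0$ or $e^{sU}\le q_\cS(h)$.
In both cases $U\le\frac1s\ln^+q_\cS(h)$, which gives Equation~\eqref{eq:one-dis}.

\emph{Classical bound.}
The variable $W:=(e^{sU}-1)/s$ has mean at most $\delta$.
On the event of Lemma~\ref{lem:markov}(i), the inequality $\ln x\le x-1$ and Equation~\eqref{eq:change} give, for every $Q$ with $\KL(Q\|P)<\infty$,
\[
s\EE_{h\sim Q}U-\KL(Q\|P)=\EE_{h\sim Q}\ln\frac{e^{sU}}{q(h)}\le\EE_{h\sim P}\big[e^{sU}-1\big]\le s.
\]
Dividing by $s$ and using $(\EE_{h\sim Q}G_\cS(h))^2\le\EE_{h\sim Q}G_\cS(h)^2$ gives Equation~\eqref{eq:one-cl}.
\end{proof}

\noindent\textbf{Comparison with Theorem~3 of \citet{atbir}.}
Their proof follows \citet{blanchard}.
It invokes Occam's hammer, with an auxiliary prior on the inverse density, to get the disintegrated bound.
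It then reaches the classical bound through a union bound over dyadic confidence levels and a comparison of $\EE_{h\sim Q}\ln^+q(h)$ with $\KL(Q\|P)$.
Here, both bounds come directly from the integral in Equation~\eqref{eq:tail}.

Equation~\eqref{eq:one-dis} is exactly their disintegrated bound.
Equation~\eqref{eq:one-cl} has the constant $1$ where theirs has $3.5$, and it holds for all posteriors at once instead of $Q_\cS$ alone.\footnote{As written, the last step of their proof yields the constant $3+(1+\frac1\lambda)e^{-1}$, which exceeds $3.5$ for small $\lambda$. Theorem~\ref{thm:one} confirms their statement for every $\lambda>0$.}

\section{CONCLUSION}

The PAC-Bayesian bounds on constrained $f$-entropic risk measures only require control of one weighted average of the subgroup deviations.
Bounding this average directly gives one short proof for the classical and disintegrated settings, and removes the $\ln n$ term.
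The classical bound holds for three of the four pairings of randomized risks, and fails for the one originally printed.
Since our proofs use the set $E$ only through the constraint $\rho\le\pi/\alpha$, they leave open how much can be gained from the $f$-divergence constraint when $\beta$ is small.

\appendix

\section{PROOF OF COROLLARY~\ref{cor:kl}}\label{app:kl}

We specialize Theorem~\ref{thm:main} with the choices of \citet{atbir}, namely $\varphi=\kl^+$ and $\lambda_\g=m_\g$.
We have $\kl^+(a\|b)=\min_{0\le a'\le a}\kl(a'\|b)$.
Hence $\kl^+$ is non-negative and non-increasing in $a$.
It is also jointly convex, as a partial minimum of a jointly convex function over a convex set.
It is therefore a deviation.

Let $\hat\mu$ be the average of $k$ i.i.d.\ variables with values in $[0,1]$ and mean $\mu$.
\citet{maurer} shows that
\[
\EE e^{k\,\kl(\hat\mu\|\mu)}\le\xi(k):=\sum_{j=0}^k\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j},
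\]
and that $\xi(k)\le2\sqrt k$ for $k\ge8$.
For $k=1,\dots,7$, direct evaluation bounds $\xi(k)$ by $2$, $2.5$, $2.9$, $3.3$, $3.6$, $3.8$ and $4.1$, so $\xi(k)\le2\sqrt k$ in these cases too.

Conditionally on the subgroup sizes, $\cS_\g$ is an i.i.d.\ sample of size $m_\g$ from $D_{|\g}$.
Since $\kl^+\le\kl$, exchanging the two expectations in $M_\g$ gives $M_\g\le2\sqrt{m_\g}$.
Theorem~\ref{thm:main}, applied to the conditional law of $\cS$, now gives the classical and disintegrated bounds on $\kl^+$.
The square-root bounds follow from $b-a\le\sqrt{\kl^+(a\|b)/2}$, which is Pinsker's inequality when $a\le b$ and is trivial otherwise.\qed

\end{document}
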